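# Limits of preconditioning for the split feasibility problem: a tight lower bound for deterministic methods with arbitrary optimization oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Preconditioned CQ algorithms look for $x\in C$ with $Ax\in Q$ by projecting onto the convex sets $C$ and $Q$ in metrics that may change at every iteration. We bound what this freedom can save in the worst case. A deterministic method is allowed to know $A$, to minimize any lower semicontinuous function over $C$ or over $Q$ in one call, and to see all the local geometry of the set at the answer. Suppose that some solution has norm at most $R$. We prove that the optimal worst-case number of calls for finding $x\in C$ with $\operatorname{dist}(Ax,Q)\le\varepsilon$ is, up to absolute multiplicative and additive constants,

$$\inf_{\lambda>0}\Big\{\frac{\lambda R}{\varepsilon}+\sum_{j\ge2}\ln_+\frac{\sigma_j}{\lambda}\Big\},$$

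where $\sigma_j$ are the singular values of $A$. This holds for every bounded operator between real Hilbert spaces. Ordinary projections attain the same bound with the sum started at $j=1$. Hence, if $A$ has rank at least two, no deterministic choice of metrics improves on the best method with ordinary projections by more than a constant factor and $O(1+\ln(\sigma_1/\sigma_2))$ calls in the worst case.

**MSC:** 47J25; 65K05; 90C25; 90C60

**Keywords:** split feasibility problem; preconditioning; variable metric; optimization oracle; lower complexity bound

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for

$$x\in C\quad\text{such that}\quad Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [2] uses one projection onto each set per iteration. If some solution has norm at most $R$, its accelerated form [3] reaches residual $\varepsilon$ in $O(1+\|A\|R/\varepsilon)$ iterations.

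A standard way to seek more speed is to change the metric. Piana and Bertero [4] preconditioned the projected Landweber method. Bertsekas and Gafni [5] and Marcotte and Wu [6] studied projection methods with matrix scalings for variational inequalities, and Giselsson and Boyd [7] studied metric selection for splitting methods. Wang, Zhou and Zhou [8] brought variable metrics to the SFP through the scheme

$$g(x_{n+1})=P_C\big[g(x_n)-\gamma_nD_nA^*(I-P_Q)Ag(x_n)\big],\quad n\ge0, \tag{1.2}$$

in which both projections are taken in norms that may vary with $n$. The map $g$ is a change of unknown, and we regard $g(x)$ as the variable. They estimated $D_n$ from the iterates, observed faster convergence, and left the improvement of their parameter rule open.

This raises the question of how fast such a method could be with the best possible choice of metrics. For a linear system, an ideal preconditioner gives the solution in one step. For (1.1), a metric can be fitted to $A$ and to everything learned so far about the two sets. Moreover, each projection in $\mathbb R^d$ returns $d$ numbers that depend on the set globally.

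The classical lower bounds do not settle this question. The bound of order $d\ln(1/\varepsilon)$ of Nemirovsky and Yudin [9] concerns local information at a point chosen by the method. Woodworth and Srebro [10] treat Euclidean proximal steps, and Arjevani and Shamir [11] allow certain local subproblems under structural restrictions. Both constructions spend fresh dimensions on each step, so they give nothing beyond about $d$ steps in $\mathbb R^d$. Tsitsiklis and Luo [12] count transmitted bits, which does not bound the number of real vectors received.

We answer the question for deterministic methods, in a model much stronger than (1.2). One call may minimize **any** lower semicontinuous function over $C$ or over $Q$, and it also reveals the germ of the set at the minimizer. This covers projections in arbitrary metrics, Bregman projections, linear minimization, and the derivatives of projections used by Newton-type methods. Put

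$$\Lambda_i=\inf_{\lambda>0}\Big\{\frac{\lambda R}{\varepsilon}+\sum_{j\ge i}\ln_+\frac{\sigma_j}{\lambda}\Big\},\quad i=1,2, \tag{1.3}$$

where $\sigma_j$ are the singular values of $A$ and $\ln_+t=\ln\max\{1,t\}$.

Our main result, Theorem 3.1, is that every deterministic method in this model needs at least $c\Lambda_2-2$ calls in the worst case, where $c>0$ is an absolute constant. There is no assumption on $A$ or on the dimensions. The bound is attained up to constants (Theorem 3.3), and $O(\Lambda_1+1)$ ordinary projections are enough (Theorem 3.2). So, up to constants, all this additional power only removes the largest singular value from the sum in (1.3).

The proof uses an adversary who maintains two localization regions. One contains the possible solutions. The other contains the functionals that separate the points already returned from $C$ from those returned from $Q$. We show that the pairing of the two centres can be reset to $\pm\varepsilon$ after each call, at the amortized cost of a constant factor in volume. Volume estimates at a centre of gravity go back to Grünbaum [13] and are familiar from upper bounds [9]. We have not seen this two-sided use of them.

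The algorithm of Theorem 3.2 is included to show that the lower bound is sharp. It combines the separating direction of He [14] and Solodov and Tseng [15] with a regularized form of the inscribed ellipsoid method [16]. Among earlier upper bounds, Lee, Sidford and Wong [17] treat intersections of sets given by linear optimization oracles. The papers [18, 19] use spectral decay to save gradients or matrix-vector products, and [20] nests an accelerated method inside a cutting-plane method.

Section 2 fixes the model and gives two propositions on log-concave functions. Section 3 contains the lower bound and the matching algorithms. Examples follow in Section 4, and Section 5 discusses the scope of the results.

## 2 Preliminaries

The singular values of a bounded, possibly noncompact, operator are

$$\sigma_j=\inf_{\operatorname{rank}F<j}\|A-F\|=\sup_{\dim E=j}\ \inf_{x\in E,\ \|x\|=1}\|Ax\|,$$

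with $\sigma_j=0$ for $j>\dim H_1$; see [21]. If $\sigma_k>0$, there are orthonormal systems $e_1,\dots,e_k$ in $H_1$ and $f_1,\dots,f_k$ in $H_2$ with

$$Ae_j=s_jf_j,\qquad s_j\ge\sigma_j/2. \tag{2.1}$$

To obtain them, restrict $A$ to the sum of nearly optimal subspaces $E$ for $j=1,\dots,k$ and take a singular value decomposition.

Fix $A$ and $R,\varepsilon>0$. An *instance* is a pair of closed convex sets $(C,Q)$ for which (1.1) has a solution of norm at most $R$. A *method* is a deterministic procedure that knows $A,R,\varepsilon$ and learns about the instance through adaptive calls. Computation between calls is free. Each call is addressed to one set $S\in\{C,Q\}$, and we consider three kinds.

- **(E)** The method submits $p$ and receives the ordinary projection $P_Sp$.
- **(M)** The method submits $p$ and a bounded, self-adjoint, positive, invertible operator $G$. It receives the minimizer of $\langle G(z-p),z-p\rangle$ over $z\in S$.
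- **(O)** The method submits a lower semicontinuous function $\varphi$ with values in $\mathbb R\cup\{+\infty\}$. It receives a minimizer $a$ of $\varphi$ over $S$ together with the germ of $S$ at $a$, or is told that no minimizer exists.

Two sets have the same *germ* at $a$ if they coincide in some neighbourhood of $a$. The germ of $S$ at a metric projection of $p$ determines the germ of that projection map at $p$, and hence all its derivatives there.

A method is *successful* if, for every instance and all admissible answers, it returns

$$x\in C\quad\text{with}\quad\operatorname{dist}(Ax,Q)\le\varepsilon. \tag{2.2}$$

Let $N_E$, $N_M$ and $N_O$ be the least worst-case numbers of calls of successful methods of the three kinds. Clearly

$$N_O\le N_M\le N_E.$$

An iteration of (1.2) consists of two calls of kind (M).

In what follows, a log-concave function $\mu:\mathbb R^k\to[0,\infty)$ always has mass $m(\mu)=\int\mu\in(0,\infty)$. Its *centre* and *covariance* are the mean and covariance of the density $\mu/m(\mu)$. A density is *isotropic* if these are $0$ and $I$. We write $\mathbb B$ for the closed unit ball.

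**Proposition 2.1** [22, 23] *The following statements hold.*

(i) *The marginals of a log-concave density are log-concave.*

(ii) *An isotropic log-concave density on $\mathbb R^3$ is at least $2^{-24}$ on $\frac19\mathbb B$.*

(iii) *If $\mu\le1$ has covariance $\Sigma$, then $m(\mu)\le(2\pi e)^{k/2}(\det\Sigma)^{1/2}$.*

Part (i) is Prékopa's theorem, and (ii) is contained in [22, Theorem 5.14]. Part (iii) holds because $\mu/m(\mu)$ has entropy at least $\ln m(\mu)$, while the Gaussian has the largest entropy for a given covariance [23].

Set

$$r=\tfrac1{18},\qquad \kappa(\eta)=2^{24}\eta^{-3}.$$

The next proposition lets us cut a log-concave function and prescribe its new centre exactly.

**Proposition 2.2** *Let $k\ge3$, and let $\mu$ be log-concave on $\mathbb R^k$ with centre $y$ and covariance $\Sigma$. Let $y'\in y+r\Sigma^{1/2}\mathbb B$ and $0<\eta\le r$. Let $W$ be an intersection of at most two sets, each a half-space or a slab, such that $y'+\eta\Sigma^{1/2}\mathbb B\subset W$. Then there is a log-concave $\mu'\le\mu\mathbf 1_W$ with centre $y'$ whose mass and covariance satisfy*

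$$m(\mu')\ge m(\mu)/\kappa(\eta),\qquad \Sigma'\preceq\kappa(\eta)\Sigma .$$

*Proof* After an affine change of variables and a normalization, $\mu$ is an isotropic density.

Given $\theta\ne0$, choose a three-dimensional subspace containing $\theta$ and the normals that define $W$. Membership in $W\cap\{z:\langle\theta,z-y'\rangle>0\}$ depends only on the orthogonal projection of $z$ onto this subspace. The projection of this set contains a half-ball of radius $\eta$ lying in $\frac19\mathbb B$. By Proposition 2.1(i) and (ii),

$$\int_{W\cap\{\langle\theta,z-y'\rangle>0\}}\mu(z)\,dz\ \ge\ 2^{-24}\cdot\frac{2\pi}3\eta^3\ \ge\ \frac2{\kappa(\eta)}. \tag{2.3}$$

Consider the differentiable function

$$\Phi(\theta)=\int_W\ln\big(1+e^{\langle\theta,z-y'\rangle}\big)\mu(z)\,dz .$$

It dominates $\int_W\max\{0,\langle\theta,z-y'\rangle\}\mu(z)\,dz$. The latter is continuous and positively homogeneous in $\theta$, and it is positive for $\theta\neq0$ by (2.3). So $\Phi$ has a minimizer $\theta$. Define

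$$\mu'(z)=\frac{\mu(z)\mathbf 1_W(z)}{1+e^{-\langle\theta,z-y'\rangle}} .$$

This function is log-concave, and $\nabla\Phi(\theta)=0$ says that its centre is $y'$. It is at least $\frac12\mu\mathbf 1_W$ on a half-space whose boundary contains $y'$, so (2.3) gives $m(\mu')\ge1/\kappa(\eta)$. Finally,

$$\Sigma'\preceq \frac1{m(\mu')}\int zz^T\mu'(z)\,dz\preceq\kappa(\eta)I.\qquad\square$$

## 3 Main results

We first analyse a game that involves no oracle. We then derive the lower bound from it, and finally show that the bound is attained.

### 3.1 A separation game

Let $X\subset\mathbb R^k$ be a compact box. A solver and an adversary play rounds $t=1,2,\dots$ as follows.

1. The solver announces a sign $\xi_t\in\{1,-1\}$.
2. The adversary chooses a $1$-Lipschitz affine function $h_t$ on $\mathbb R^k$ such that

$$\xi_sh_t(a_s)>\varepsilon\quad\text{for all }s<t, \tag{3.1}$$

$$\{z\in X:\ \xi_sh_s(z)\ge\varepsilon\text{ for all }s\le t\}\ne\emptyset. \tag{3.2}$$

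3. The solver chooses any point $a_t$ with $\xi_th_t(a_t)\ge\varepsilon$.

The adversary *lasts $T$ rounds on $X$* if he has a strategy that provides $h_1,\dots,h_T$ against every solver. We begin with the plane.

**Proposition 3.1** *If $64^T\le\ell/\varepsilon$, the adversary lasts $T$ rounds on $[-\ell,\ell]^2$.*

*Proof* By scaling, let $\ell=1$. A configuration consists of a point $(u_0,w_0)$, a slope $m_0$ and a scale $\delta$. Its *candidate points* are the $(u,w)$ with

$$|u-u_0|\le\delta,\qquad|w-w_0-m_0(u-u_0)|\le\delta^2.$$

Its *candidate lines* are the graphs of the affine functions $l$ with

$$|l'-m_0|\le\delta,\qquad|l(u_0)-w_0|\le\delta^2.$$

Start with $u_0=w_0=m_0=0$ and $\delta=1$. In each round the adversary plays

$$h_t(u,w)=\tfrac12\big(w-w_0-m_0(u-u_0)\big).$$

To describe the update, apply a translation, a vertical shear and reflections in the axes. These preserve configurations and vertical distances. We may thus assume that $u_0=w_0=m_0=0$, that $\xi_t=1$, and that $a_t$ lies in $\{u\le0,\ w\ge0\}$. The next configuration has point $(\delta/2,\delta^2/8)$, slope $\delta/2$ and scale $\delta/8$. Its candidates satisfy

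$$|u|\le\tfrac58\delta,\quad \tfrac3{64}\delta^2\le w\le\tfrac{13}{64}\delta^2,\qquad\quad \tfrac38\delta\le l'\le\tfrac58\delta,\quad-\tfrac{13}{64}\delta^2\le l(0)\le-\tfrac3{64}\delta^2 .$$

So both families of candidates are nested. In particular, all slopes lie in $[-1,1]$ in the original coordinates, and each $h_t$ is $1$-Lipschitz.

Every new candidate point lies at least $3\delta^2/64$ above the line just played. Every new candidate line passes at least $3\delta^2/64$ below $a_t$. In round $t\le T$ we have $\delta=8^{1-t}$, so half of this distance exceeds $64^{-T}\ge\varepsilon$. This proves (3.1) and (3.2). □

This strategy loses a constant factor in scale in each round. In high dimension we can afford only a constant factor in volume. Fix the absolute constants

$$\kappa_0=\kappa(r),\qquad \eta_1=\frac1{4\sqrt{\kappa_0}},\qquad\kappa_1=\kappa(\eta_1),\qquad M=\frac{20}{r^2},$$

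$$L=4M\sqrt{\kappa_0\kappa_1},\qquad\eta_2=\frac1L,\qquad\kappa_2=\kappa(\eta_2),\qquad\Gamma=\kappa_2(1+L).$$

Then $\eta_2\le\eta_1\le r/2$ and $\kappa_0\le\kappa_1\le\kappa_2$.

Let $k\ge3$. Consider log-concave functions $\mu,\nu$ on $\mathbb R^k$ with centres $y,v$ and covariances $\Sigma,\Theta$. Let $b_1\ge b_2$ be the two largest singular values of $B=\Sigma^{1/2}\Theta^{1/2}$. We call $(\mu,\nu)$ a *position of size $\rho$* if

$$|\langle y,v\rangle|\le\varepsilon,\qquad\|\Sigma^{1/2}v\|\le\rho,\qquad\|\Theta^{1/2}y\|\le\rho,\qquad b_1\le L\rho. \tag{3.3}$$

Its *weight* is $m(\mu)m(\nu)$. A *refinement* is a position $(\mu',\nu')$ with $\mu'\le\mu$ and $\nu'\le\nu$ whose weight is at least $\kappa_2^{-2}$ times that of $(\mu,\nu)$. The adversary has two moves, according to the value of $b_2$.

**Lemma 3.1** *A position of size $\rho$ with $b_2<M\rho$ has a refinement of size $\rho/2$ with the same centres.*

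*Proof* Let $\beta_1$ be a unit right singular vector of $B$ for $b_1$. Apply Proposition 2.2 twice without moving the centres. For $\nu$, take $\eta=r$ and

$$W=\{z:|\langle y,z-v\rangle|\le\rho/2\}.$$

For $\mu$, take $\eta=\eta_1$ and

$$W=\{z:|\langle z-y,v\rangle|\le\rho/2,\ \ |\langle z-y,\Theta^{1/2}\beta_1\rangle|\le\eta_1b_1\}.$$

The required inclusions follow from (3.3) and $\|B\beta_1\|=b_1$.

A standard deviation is at most the half-width of a slab containing the support. Hence the new covariances satisfy

$$\|\Sigma'^{1/2}v\|\le\rho/2,\qquad\|\Theta'^{1/2}y\|\le\rho/2,\qquad\|\Sigma'^{1/2}\Theta^{1/2}\beta_1\|\le\eta_1b_1 .$$

For a unit vector $\beta\perp\beta_1$, the bound $\Sigma'\preceq\kappa_1\Sigma$ gives $\|\Sigma'^{1/2}\Theta^{1/2}\beta\|\le\sqrt{\kappa_1}\,b_2$. Using also $\Theta'\preceq\kappa_0\Theta$, we obtain

$$\|\Sigma'^{1/2}\Theta'^{1/2}\|\le\sqrt{\kappa_0}\,\|\Sigma'^{1/2}\Theta^{1/2}\|\le\sqrt{\kappa_0}\,(\eta_1b_1+\sqrt{\kappa_1}\,b_2)\le\frac{L\rho}4+\frac{L\rho}4 .\qquad\square$$

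**Lemma 3.2** *Consider a position of size $\rho\ge\varepsilon$ with $b_2\ge M\rho$. Let $U$ and $V$ be closed half-spaces with $y\in\partial U$ and $v\in\partial V$, and let $\xi\in\{1,-1\}$. Then there is a refinement of size $\Gamma\rho$ such that $\mu'$ vanishes outside $U$, $\nu'$ vanishes outside $V$, and the new centres satisfy $\langle y',v'\rangle=\xi\varepsilon$.*

*Proof* There are unit vectors $n_1,n_2$ such that

$$U=\{y+\Sigma^{1/2}\alpha:\langle\alpha,n_1\rangle\ge0\},\qquad V=\{v+\Theta^{1/2}\beta:\langle\beta,n_2\rangle\ge0\}.$$

The span of the first two left singular vectors of $B$ contains a unit vector $\alpha_0\perp n_1$, and $\|B^T\alpha_0\|\ge b_2$. Let $\beta_0=\pm B^T\alpha_0/\|B^T\alpha_0\|$, with the sign chosen so that $\langle\beta_0,n_2\rangle\ge0$. For $|s|\le r/2$, put

$$\alpha=s\alpha_0+\eta_2n_1,\qquad\beta=\tfrac r2\beta_0+\eta_2n_2,\qquad y'=y+\Sigma^{1/2}\alpha,\qquad v'=v+\Theta^{1/2}\beta .$$

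Then $\|\alpha\|,\|\beta\|\le r$, and

$$\begin{aligned}\langle y',v'\rangle-\frac{sr}2\langle\alpha_0,B\beta_0\rangle
={}&\langle y,v\rangle+\langle\alpha,\Sigma^{1/2}v\rangle+\langle\beta,\Theta^{1/2}y\rangle\\
&+\eta_2\big(\langle n_1,B\beta\rangle+s\langle\alpha_0,Bn_2\rangle\big).\end{aligned}$$

By (3.3), each of the four terms on the right has modulus at most $\rho$. At $s=\pm r/2$, the term $\frac{sr}2\langle\alpha_0,B\beta_0\rangle$ takes opposite values of modulus at least $r^2M\rho/4=5\rho$. So $\langle y',v'\rangle$ takes every value in $[-\rho,\rho]$ as $s$ varies. Fix $s$ so that it equals $\xi\varepsilon$.

Since $\langle\alpha,n_1\rangle=\eta_2$ and $\langle\beta,n_2\rangle\ge\eta_2$, Proposition 2.2 applies with $\eta=\eta_2$ to $(\mu,y',U)$ and to $(\nu,v',V)$. It gives the required centres, supports and weight. It also gives $\Sigma'\preceq\kappa_2\Sigma$ and $\Theta'\preceq\kappa_2\Theta$. Therefore

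$$\|\Sigma'^{1/2}v'\|\le\sqrt{\kappa_2}\,\|\Sigma^{1/2}v+B\beta\|\le\Gamma\rho .$$

In the same way $\|\Theta'^{1/2}y'\|\le\Gamma\rho$. Finally, $\|\Sigma'^{1/2}\Theta'^{1/2}\|\le\kappa_2b_1\le L\Gamma\rho$. □

**Proposition 3.2** *There is an absolute constant $K\ge1$ with the following property. Let $k\ge3$, $T\ge1$, $\ell_1\ge\dots\ge\ell_k>0$ and*

$$X=\prod_{j=1}^k\big[-\ell_j/\sqrt k,\ \ell_j/\sqrt k\big].$$

*If the adversary does not last $T$ rounds on $X$, then*

$$\sum_{j=1}^k\ln\frac{\ell_j}{Kk\varepsilon}\le K\Big(T+\ln_+\frac{\ell_1}\varepsilon\Big). \tag{3.4}$$

*Proof* The adversary starts with $\mu=\mathbf 1_X$ and with $\nu$ the indicator of $[-1/\sqrt k,1/\sqrt k]^k$. Both centres are zero and $b_1=\ell_1/(3k)$. So this is a position of size $\rho_0=\max\{\ell_1,\varepsilon\}$, and its weight is $\prod_j(4\ell_j/k)$.

In round $t$ he applies Lemma 3.1 as long as $\rho\ge\varepsilon$ and $b_2<M\rho$. If $\rho$ falls below $\varepsilon$, he resigns. Otherwise he applies Lemma 3.2 with $\xi=\xi_t$, calls the new centres $y_t,v_t$, and plays $h_t=\langle v_t,\cdot\rangle$. In the first round he uses arbitrary half-spaces with the origin on their boundaries. In round $s+1$ he uses

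$$U_s=\{z:\xi_s\langle v_s,z\rangle\ge\varepsilon\},\qquad V_s=\{z:\xi_s\langle z-v_s,a_s\rangle\ge0\}.$$

These are half-spaces, because $\xi_s\langle v_s,a_s\rangle\ge\varepsilon$ forces $v_s\ne0$ and $a_s\ne0$. Their boundaries contain $y_s$ and $v_s$, which are still the centres because Lemma 3.1 does not move them.

We check that these moves are legal. Since $v_t$ lies in the initial cube, $\|v_t\|\le1$. For $s<t$, the current $\nu$ vanishes outside $V_s$, so its centre $v_t$ is interior to $V_s$. Thus

$$\xi_s\langle v_t,a_s\rangle>\xi_s\langle v_s,a_s\rangle\ge\varepsilon,$$

which is (3.1). Likewise $y_t\in X\cap U_1\cap\dots\cap U_{t-1}$. Since $\xi_th_t(y_t)=\varepsilon$, we have (3.2).

Suppose that he resigns in a round $t\le T$, after $J$ applications of Lemma 3.1 in total. The final size lies in $[\varepsilon/2,\varepsilon)$ and equals $\rho_0\Gamma^{t-1}2^{-J}$. Hence

$$J\le1+\log_2(\rho_0/\varepsilon)+T\log_2\Gamma. \tag{3.5}$$

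In the final position $\mu,\nu\le1$ and $b_1\le L\varepsilon$. By Proposition 2.1(iii),

$$\kappa_2^{-2(J+T)}\prod_{j=1}^k\frac{4\ell_j}k\ \le\ m(\mu)m(\nu)\ \le\ (2\pi e)^k\det B\ \le\ (2\pi eL\varepsilon)^k .$$

Taking logarithms and using (3.5) gives (3.4). □

### 3.2 The lower bound

We can now prove the main result.

**Theorem 3.1** *There is an absolute constant $c>0$ such that, for every bounded $A:H_1\to H_2$ and all $R,\varepsilon>0$,*

$$N_O\ge c\Lambda_2-2 .$$

*In particular, this worst-case bound holds for every successful deterministic method that uses projections in adaptively chosen metrics.*

*Proof* If $\sigma_2=0$, then $\Lambda_2=0$, so assume $\sigma_2>0$. Let a successful method use at most $n$ calls, and put $T=n+2$. By adding dummy calls, we may assume that it always uses exactly $n$.

*Step 1: reduction to the game.* Let $E$ be spanned by some of the vectors $e_j$ in (2.1), and identify $A(E)$ with $\mathbb R^k$ through the corresponding $f_j$. Let $X\subset A(E)$ be a box whose preimage in $E$ lies in the ball of radius $R$. We claim that the adversary does not last $T$ rounds on $X$.

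Suppose that he does. Once $h_t$ has been chosen, define the polytopes

$$C_t=\{x\in E:\ Ax\in X,\ \ h_s(Ax)\ge\varepsilon\text{ for all }s\le t\text{ with }\xi_s=1\},$$

$$Q_t=\{z\in X:\ h_s(z)\le-\varepsilon\text{ for all }s\le t\text{ with }\xi_s=-1\}.$$

By (3.2), $(C_t,Q_t)$ is an instance.

If call $t$ is addressed to $C$, announce $\xi_t=1$ and obtain $h_t$. Answer with any minimizer $x_t$ of the submitted function on the compact set $C_t$, together with the germ of $C_t$ there, and play $a_t=Ax_t$. If the call is addressed to $Q$, do the same with $\xi_t=-1$ and $Q_t$, and play the answer itself as $a_t$.

By (3.1), every later constraint on a set holds strictly at all earlier answers from that set. So each answer remains a minimizer on the smaller sets, and its germ does not change. All answers are therefore admissible for each of the instances $(C_t,Q_t)$ with $t\ge n$.

Let $x$ be the output. Announce $\xi_{n+1}=1$. Success on $(C_{n+1},Q_{n+1})$ requires $x\in C_{n+1}$, so we may play $a_{n+1}=Ax$. Now announce $\xi_{n+2}=-1$. Then $h_{n+2}(Ax)>\varepsilon$, whereas $h_{n+2}\le-\varepsilon$ on $Q_{n+2}$. Thus $\operatorname{dist}(Ax,Q_{n+2})>2\varepsilon$. This contradicts success and proves the claim.

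*Step 2: choice of the boxes.* First take the square of half-side $\sigma_2R/4$ in the span of $f_1,f_2$. Proposition 3.1 gives $64^T>\sigma_2R/(4\varepsilon)$. As $T\ge2$,

$$\ln_+(\sigma_2R/\varepsilon)\le5T. \tag{3.6}$$

Next let $k\ge3$ and $\sigma_{k+1}>0$. Take the box of Proposition 3.2 with $\ell_j=\sigma_{j+1}R/2$ in the span of $f_2,\dots,f_{k+1}$. By (2.1), its preimage lies in the ball of radius $R$. From (3.4) and (3.6),

$$\sum_{j=2}^{k+1}\ln\frac{\sigma_jR}{2Kk\varepsilon}\le10KT. \tag{3.7}$$

For $k=1,2$, this follows from (3.6) alone. If $\sigma_{k+1}=0$, it holds with $\ln0=-\infty$. So (3.7) is valid for all $k\ge1$.

*Step 3: choice of $\lambda$.* Put $m=\lceil10KT\rceil$ and $\lambda=2eKm\varepsilon/R$. Taking $k=m$ in (3.7) shows that $\sigma_{m+1}\le\lambda$. So the indices $j\ge2$ with $\sigma_j>\lambda$ are $2,\dots,k+1$ for some $0\le k<m$. Since $\lambda\ge2Kk\varepsilon/R$, inequality (3.7) gives

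$$\sum_{j\ge2}\ln_+(\sigma_j/\lambda)\le m.$$

Hence $\Lambda_2\le(2eK+1)m\le11K(2eK+1)(n+2)$. □

The hard instances are pairs of polytopes, and the proof does not depend on how ties between minimizers are broken. Two consequences in fixed dimension follow.

**Corollary 3.1** *Let $H_1=H_2=\mathbb R^d$ with $d\ge2$, let $A=I$, and let $\varepsilon\le R/d^2$. Then*

$$N_O\ge\frac c4\,d\ln\frac R\varepsilon-2 .$$

*Proof* The infimum defining $\Lambda_2$ is attained at $\lambda=(d-1)\varepsilon/R$. Its value is

$$(d-1)\Big(1+\ln\frac R{(d-1)\varepsilon}\Big)\ge\frac d4\ln\frac R\varepsilon.\qquad\square$$

So the Nemirovsky–Yudin order $d\ln(R/\varepsilon)$ survives when one can optimize exactly over each of two sets. The same holds for a sum of two functions.

**Corollary 3.2** *Let $d\ge2$ and $\varepsilon\le R/d^2$. Consider convex $1$-Lipschitz functions $F_1,F_2$ on $\mathbb R^d$ whose sum has a minimizer of norm at most $R$. Let one call return a minimizer of $F_i+\varphi$, for a chosen $i$ and any proper lower semicontinuous $\varphi$ with bounded sublevel sets. A deterministic method that always finds an $\varepsilon$-minimizer of $F_1+F_2$ needs at least $\frac c4d\ln(R/\varepsilon)-3$ calls in the worst case.*

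*Proof* Given an instance with $A=I$, take $F_1=\operatorname{dist}(\cdot,C)$ and $F_2=\operatorname{dist}(\cdot,Q)$. The function

$$\psi(a)=\min_x\{\|x-a\|+\varphi(x)\}$$

is continuous and has bounded sublevel sets. If $a$ minimizes $\psi$ over $C$, then any $x$ attaining the inner minimum minimizes $F_1+\varphi$. The same holds for $Q$ and $F_2$. So each call is simulated by one call of kind (O).

The output satisfies $F_1(x)+F_2(x)\le\varepsilon$. One more call gives $P_Cx$, which satisfies (2.2). Now apply Corollary 3.1. □

### 3.3 Algorithms that attain the bound

In this subsection $P_C$ and $P_Q$ are ordinary projections. For $\lambda>0$, put $\tau^2=2R\varepsilon/\lambda$ and define a skew-adjoint operator on $Z=H_1\times H_2$ by

$$S(u,v)=\lambda^{-1}(A^*v,-Au).$$

For $z\in Z$ and a positive invertible self-adjoint operator $D$ with $D-I$ of finite rank, let

$$\Psi(z,D)=\tau^{-2}\|z\|^2+\operatorname{tr}(D-I)-\ln\det D\ \ge0 .$$

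**Algorithm 3.1** Start from $z_1=0$ and $D_1=I$. Given $z_t=(u_t,v_t)$, compute

$$x_t=P_C(u_t-\lambda^{-1}A^*v_t),\qquad q_t=P_Q(Au_t+\lambda v_t),$$

$$p_t=\big(u_t-x_t,\ \lambda^{-1}(q_t-Au_t)\big),\qquad g_t=(I-S)p_t .$$

If some convex combination $(x,q)$ of $(x_1,q_1),\dots,(x_t,q_t)$ satisfies $\|Ax-q\|\le\varepsilon$, stop and return it. Otherwise let $(z_{t+1},D_{t+1})$ minimize $\Psi$, to within $1/30$, subject to

$$\langle g_i,z_i-z\rangle\ge\tau\langle Dg_i,g_i\rangle^{1/2},\quad i=1,\dots,t. \tag{3.8}$$

The last step needs no calls. It can be restricted to the span of $g_1,\dots,g_t$, where it is a convex program in $(z,D^{1/2})$.

**Theorem 3.2** *On every instance, Algorithm 3.1 is well defined and performs at most*

$$1+\frac{5\lambda R}\varepsilon+20\sum_{j\ge1}\ln_+\frac{\sigma_j}\lambda$$

*iterations. Run successively with $\lambda=m\varepsilon/R$ for $m=1,2,4,\dots$, and interrupted each time after $26m$ iterations, it achieves (2.2) with at most $208(\Lambda_1+1)$ projections. In particular, $N_E\le208(\Lambda_1+1)$.*

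*Proof* Suppose that the algorithm does not stop in iterations $1,\dots,n$. Let $\Psi_t$ be the infimum of $\Psi$ under the first $t$ constraints, so that $\Psi_0=0$.

*Step 1: an upper bound for $\Psi_n$.* The convex hull of the vectors $Ax_t-q_t$, $t\le n$, misses $\varepsilon\mathbb B$. So there is $w$ with $\|w\|=R$ and $\langle Ax_t-q_t,w\rangle\ge R\varepsilon$ for all $t\le n$. Let $x^*$ be a solution with $\|x^*\|\le R$, and put $z^*=(x^*,w)$.

The vectors

$$c_t=u_t-\lambda^{-1}A^*v_t-x_t,\qquad y_t=v_t+\lambda^{-1}(Au_t-q_t)$$

are outer normals to $C$ at $x_t$ and to $Q$ at $q_t$, respectively. We have $z_t-p_t=(x_t,y_t)$ and

$$g_t=\big(c_t+\lambda^{-1}A^*y_t,\ \lambda^{-1}(q_t-Ax_t)\big)\ne0 .$$

Since $S$ is skew, $\langle g_t,p_t\rangle=\|p_t\|^2$. Therefore

$$\begin{aligned}\langle g_t,z_t-z^*\rangle&=\|p_t\|^2+\langle c_t,x_t-x^*\rangle+\lambda^{-1}\langle y_t,q_t-Ax^*\rangle+\lambda^{-1}\langle Ax_t-q_t,w\rangle\\&\ge\|p_t\|^2+\tau^2/2\ \ge\ \sqrt2\,\tau\|p_t\|. \end{aligned}\tag{3.9}$$

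On $F=\operatorname{span}\{g_1,\dots,g_n\}$, define a positive definite operator $W$ by $\langle Wg,g\rangle=\|(I-S)^{-1}g\|^2$. Let $\omega_1\le\omega_2\le\cdots$ be its eigenvalues. Let $D_*$ have the same eigenvectors on $F$, with eigenvalues $\min\{1,2\omega_i\}$, and let it be the identity on $F^\perp$. Then $\langle D_*g_t,g_t\rangle\le2\|p_t\|^2$. By (3.9), the pair $(z^*,D_*)$ satisfies all $n$ constraints. In particular, the subproblems are feasible.

If $\sigma>\sigma_j$, then each of $A$ and $A^*$ has norm at most $\sigma$ on a subspace of codimension less than $j$. For $g$ in the product of these subspaces,

$$\|g\|^2=\langle(I+S)g,(I-S)^{-1}g\rangle\le(1+\sigma^2/\lambda^2)^{1/2}\|g\|\,\|(I-S)^{-1}g\| .$$

The min-max principle gives $\omega_i\ge(1+\sigma_j^2/\lambda^2)^{-1}$ for $i\ge2j-1$. Thus $1/(2\omega_i)\le\max\{1,\sigma_j^2/\lambda^2\}$ for $i=2j-1,2j$. Since $\operatorname{tr}(D_*-I)\le0$ and $\|z^*\|^2\le2R^2$,

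$$\Psi_n\le\Psi(z^*,D_*)\le\frac{\lambda R}\varepsilon+4\sum_{j\ge1}\ln_+\frac{\sigma_j}\lambda. \tag{3.10}$$

*Step 2: the increase in one iteration.* This step adapts the volume argument of [16]. Write $(z,D)=(z_t,D_t)$, and let $(z',D')$ satisfy the first $t$ constraints. We work in a finite-dimensional subspace containing $z$, $z'$, the $g_i$, and the ranges of $D-I$ and $D'-I$. Put

$$Y=(D^{-1/2}D'D^{-1/2})^{1/2},\qquad\Delta=\tau^{-1}D^{-1/2}(z'-z),\qquad\gamma_i=D^{1/2}g_i .$$

For $i<t$, the numbers $s=\tau^{-1}\langle g_i,z_i-z\rangle$ and $s'=\tau^{-1}\langle g_i,z_i-z'\rangle$ satisfy

$$s\ge\|\gamma_i\|,\qquad s'\ge\|Y\gamma_i\|,\qquad s-s'=\langle\gamma_i,\Delta\rangle .$$

Using either $(s+s')^2=4ss'+(s-s')^2$ or $s+s'\ge\|(I+Y)\gamma_i\|$, we get

$$\Big(\frac{s+s'}2\Big)^2\ge\big\langle(Y+\tfrac14N)\gamma_i,\gamma_i\big\rangle\quad\text{for }N=\Delta\Delta^T\text{ and for }N=(Y-I)^2 .$$

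So, for either choice of $N$, the pair

$$z''=\tfrac12(z+z'),\qquad D''=D^{1/2}(Y+\tfrac14N)D^{1/2}$$

satisfies the first $t-1$ constraints. We have

$$\tau^{-2}\|z''\|^2=\tfrac12\tau^{-2}(\|z\|^2+\|z'\|^2)-\tfrac14\operatorname{tr}(D\Delta\Delta^T),$$

$$\operatorname{tr}D''=\tfrac12\operatorname{tr}(D+D')-\tfrac12\operatorname{tr}\big(D(Y-I)^2\big)+\tfrac14\operatorname{tr}(DN),$$

$$\ln\det D''=\tfrac12(\ln\det D+\ln\det D')+\ln\det(I+\tfrac14Y^{-1}N).$$

Hence, for both choices of $N$,

$$\Psi_{t-1}\le\tfrac12\Psi(z,D)+\tfrac12\Psi(z',D')-\ln\det(I+\tfrac14Y^{-1}N). \tag{3.11}$$

If $Y$ has an eigenvalue at most $1/2$, then $N=(Y-I)^2$ makes the last determinant at least $9/8$. Otherwise take $N=\Delta\Delta^T$. Constraint $t$ says that $-\langle\gamma_t,\Delta\rangle\ge\|Y\gamma_t\|$, so $\|Y^{-1}\Delta\|\ge1$. Then $\langle Y^{-1}\Delta,\Delta\rangle\ge1/2$, and the determinant is again at least $9/8$. Since $\Psi(z,D)\le\Psi_{t-1}+1/30$, inequality (3.11) yields

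$$\Psi_t\ge\Psi_{t-1}+2\ln\tfrac98-\tfrac1{30}\ge\Psi_{t-1}+\tfrac15 .$$

Together with (3.10), this proves the first assertion.

*Step 3: doubling.* If $m>\Lambda_1$, some $\lambda_0<m\varepsilon/R$ satisfies $\sum_j\ln_+(\sigma_j/\lambda_0)<m$. The run with $\lambda=m\varepsilon/R$ then stops within $25m+1\le26m$ iterations. So the last $m$ used is at most $\max\{1,2\Lambda_1\}$. The total number of iterations is at most $52m\le104(\Lambda_1+1)$, and each uses two projections. □

Calls of kind (O) can also remove the term with $\sigma_1$.

**Theorem 3.3** *For every bounded $A$ and all $R,\varepsilon>0$,*

$$c\Lambda_2-2\le N_O\le1248(\Lambda_2+1).$$

*The upper bound needs only convex functions $\varphi$ and no germs.*

*Proof* The lower bound is Theorem 3.1. If $\sigma_1=\sigma_2$, then $\Lambda_1\le2\Lambda_2$, and Theorem 3.2 applies.

Let $\sigma_1>\sigma_2$. Then $\sigma_1^2$ is an eigenvalue of $A^*A$. Splitting off the first singular vectors, we can write $A(s,x')=(\sigma_1s,A'x')$, where $A'$ has singular values $\sigma_2,\sigma_3,\dots$. Put

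$$C'=C\cap R\mathbb B,\qquad Q'=Q\cap\{(t,y'):|t|\le\sigma_1R,\ \|y'\|\le\sigma_2R\}.$$

Four calls give points at which the first coordinate is extreme on $A(C')$ and on $Q'$. The two ranges of this coordinate meet in a nonempty interval $[\alpha,\beta]$. By convex combinations we know points of $C'$ and $Q'$ corresponding to each of the levels $\alpha$ and $\beta$. If $\sigma_2=0$, these already give a solution.

Otherwise let $\chi(s)=\alpha+(\beta-\alpha)s/R$ and $\tilde A(s,x')=(\sigma_2s,A'x')$, and define

$$\tilde C=\{(s,x'):0\le s\le R,\ (\chi(s)/\sigma_1,x')\in C'\},$$

$$\tilde Q=\{(\sigma_2s,y'):0\le s\le R,\ (\chi(s),y')\in Q'\}.$$

The problem $(\tilde C,\tilde Q,\tilde A)$ has a solution of norm at most $2R$. A projection onto either new set costs one call, in which $\varphi$ is a convex quadratic plus the indicator of a known closed convex set. This remains true if $\alpha=\beta$, when each new set is the product of an interval and a slice.

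Apply Theorem 3.2 with radius $2R$ and accuracy $\varepsilon/3$. The singular values of $\tilde A$ are $\sigma_2,\sigma_2,\sigma_3,\dots$. So at most $208(6\Lambda_2+1)$ calls give $(s,x')\in\tilde C$ and $(\sigma_2t,y')\in\tilde Q$ with

$$\sigma_2|s-t|\le\varepsilon/3,\qquad\|A'x'-y'\|\le\varepsilon/3 .$$

Suppose that $s\le t$; the other case is symmetric. We know points $(R,x^+)\in\tilde C$ and $(0,y^-)\in\tilde Q$. Move $(s,x')$ towards the first and $(\sigma_2t,y')$ towards the second, each by the fraction

$$\theta=\frac{t-s}{R+t-s}\le\frac\varepsilon{3\sigma_2R}.$$

The parameters $s$ and $t$ become equal, so the first component of the residual vanishes in the original coordinates. The remaining component has norm at most $\varepsilon/3+2\theta\sigma_2R\le\varepsilon$. □

We can now compare the three kinds of calls.

**Corollary 3.3** *There is an absolute constant $K'$ such that, whenever $A$ has rank at least two,*

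$$N_O\le N_M\le N_E\le K'(N_O+1)+208\ln\frac{\sigma_1}{\sigma_2}.$$

*Proof* Since $\ln_+(\sigma_1/\lambda)\le\ln_+(\sigma_2/\lambda)+\ln(\sigma_1/\sigma_2)$, we have $\Lambda_1\le2\Lambda_2+\ln(\sigma_1/\sigma_2)$. Combine Theorems 3.1 and 3.2. □

## 4 Examples

We report no numerical experiments, since the results concern the worst case. Table 1 evaluates (1.3) for several spectra as $R/\varepsilon\to\infty$ with $A$ fixed. In each row, $N_E$, $N_M$ and $N_O$ have the same order.

**Table 1 Optimal worst-case number of calls for deterministic methods**

| Operator | Order of $N_E$, $N_M$ and $N_O$ |
|---|---|
| Noncompact | $R/\varepsilon$ |
| $\sigma_j\asymp j^{-s}$, $s>0$ | $(R/\varepsilon)^{1/(1+s)}$ |
| $\sigma_j\asymp e^{-j}$ | $\ln^2(R/\varepsilon)$ |
| Finite rank $d\ge2$ | $d\ln(R/\varepsilon)$ |

For instance, in the second row the sum in (1.3) has order $\lambda^{-1/s}$. It is balanced with $\lambda R/\varepsilon$ at $\lambda=(\varepsilon/R)^{s/(1+s)}$.

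The preconditioner in [8] is designed to approximate $(A^TA)^{-1}$. In Corollary 3.1 this goal is met exactly, with $A=D=I$, and order $d\ln(R/\varepsilon)$ calls are still necessary. The obstruction comes from the relative position of the two sets.

The rank assumption in Corollary 3.3 excludes a real degeneracy. For rank one, the proof of Theorem 3.3 gives $N_O\le4$ at every accuracy.

## 5 Concluding remarks

For every bounded operator, we have determined up to absolute constants the deterministic worst-case complexity of the SFP with arbitrary optimization over each set. If the rank is at least two, ordinary projections achieve this complexity up to a constant factor and an additive term that does not depend on the accuracy. Thus no deterministic rule for the metrics and stepsizes in (1.2) gives a better worst-case order in $\varepsilon$ than ordinary projections can.

The comparison is with the best method that uses ordinary projections, and it counts calls only. Algorithm 3.1 stores its history and solves an auxiliary convex program at each iteration. Preconditioning can still improve a cheap iteration such as CQ, or help on particular instances, as observed in [8]. The constant $c$ obtained from our proof is very small.

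Two questions remain. The adversary reacts to the points returned, so the proof gives no bound for randomized methods. We have also not determined how much of the term $\ln(\sigma_1/\sigma_2)$ can be saved by metric projections alone.
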